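# A Min-Cut Law for the Bayes-Optimal Error of Deep Networks with Arbitrary Widths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes-optimal error of learning a deep network with Gaussian weights is rigorously understood when data are so scarce that the network behaves like a linear model. How the error falls with more data, and how it depends on the widths of the layers, has remained open. We determine it for every fixed depth, all large widths, and every sample size, up to a constant factor in the sample size. The activations define a Galton–Watson tree, and minimum vertex cuts assign a cost to this tree. The fraction of the network that can be learned from $T$ samples is the probability that the cost is below $T$. When the widths and the sample size are powers of the input dimension, this gives the exact limiting regression and classification errors for all but finitely many sample-size exponents. The proof applies the rate-distortion framework of Jeon, Zhu, and Van Roy, with their layer-by-layer accounting of information carried out on the edges of the tree.

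## 1 Introduction

Two rules of thumb are used to predict the data requirements of a neural network. One says that a learner needs about as many samples as there are parameters. The other says that a wide network is a Gaussian process, so that $d^j$ samples in dimension $d$ reveal its polynomial part of degree $j$. A deep network has layers of many sizes, and the two rules can disagree by large powers of $d$. One is led to ask: "given the widths and the number of samples, how much of the network can be learned?"

Cui et al. (2023) posed this problem for deep networks with Gaussian weights and inputs. They conjectured the optimal error when the sample size $T$ and all widths are proportional to $d$, and they singled out superlinear sample sizes as a central challenge. Camilli et al. (2023) raised the related question of which scalings make a network cease to behave like a linear model. Camilli et al. (2025) proved the conjecture of Cui et al. for smooth odd activations. Their reduction to a generalized linear model holds for $T=o(N_{\min}^{3/2})$, where $N_{\min}$ is the smallest layer size.

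Past that range, results are confined to special architectures. For one hidden layer with quadratic activation and width proportional to $d$, the error at $T\asymp d^2$ is known (Maillard et al., 2024; Xu et al., 2025). For other activations and greater depth there are heuristic formulas, again for proportional widths (Barbier et al., 2025; Nguyen and Barbier, 2026). Ghorbani et al. (2021) treat all polynomial sample sizes, but for kernel regression. Wang et al. (2024) show that certain compositions of polynomials need far fewer samples than their degree suggests. For deep networks whose widths have different orders, we know of no formula for the optimal error, even a conjectured one.

Jeon et al. (2022) approach supervised learning through two ideas. First, what can be learned from $T$ samples is essentially what can be described in $T$ nats. Second, the information in a system of independent layers can be bounded one layer at a time, with the other layers revealed. For networks with independent weights this yields upper bounds proportional to the parameter count (see also Jeon and Van Roy, 2024). We expand the network into functions indexed by trees and apply the second idea to the edges of each tree. At that resolution the accounting is tight: the costliest edge also gives a matching lower bound.

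**We establish that the learning curve of a deep random network is determined by the distribution of a min-cut statistic of a Galton–Watson tree.** The widths need only be large, with no relation among them. ReLU, tanh, sign, and polynomial activations are all allowed. For example, suppose all hidden layers have width $d^\kappa$ with $\kappa\ge1$, and $T=d^\alpha$. For all but finitely many $\alpha$, **the optimal mean-squared error converges to**
$$\mathbb P\big(\min\{n(\tau),\ \kappa+b(\tau),\ 2\kappa\}>\alpha\big).$$
Here $n(\tau)$ is the number of input vertices of the random tree $\tau$, and $b(\tau)$ is the largest number such that some edge has at least that many inputs on each side. The first and last terms in the minimum are the two rules of thumb. The middle term produces transitions that neither rule predicts.

Several of our tools are borrowed. Hermite expansions of activations were used to study deep kernels by Daniely et al. (2016), and the associated branching process is due to Liang and Tran-Bach (2022). Minimum cuts are known to govern random tensor networks (Hayden et al., 2016) and graph matrices (Ahn et al., 2016). Writing a Gaussian as a sum of independent copies is a standard decoupling device (de la Peña and Giné, 1999).

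## 2 Prediction and Error

### 2.1 Environment

Throughout, $Z$ is a standard normal variable. Call a Borel function $\mathbb R\to\mathbb R$ *admissible* if it has polynomial growth and is continuous almost everywhere. Fix a depth $K\ge1$ and admissible activations $\phi_1,\dots,\phi_K$ with $\mathbb E[\phi_k(Z)^2]=1$.

The *widths* are $N_0=d,N_1,\dots,N_K$, and we set $N_{K+1}=1$. The environment is $\mathcal E=(W_1,\dots,W_{K+1})$, where the matrices $W_k\in\mathbb R^{N_k\times N_{k-1}}$ have independent standard normal entries. It computes
$$U_0=X,\qquad U_k=\phi_k\!\left(\frac{W_kU_{k-1}}{\sqrt{N_{k-1}}}\right),\qquad f(X)=\frac{W_{K+1}U_K}{\sqrt{N_K}}.$$
The input $X\sim\mathcal N(0,\Gamma)$ is independent of $\mathcal E$. We assume $\operatorname{tr}\Gamma=d$ and $\operatorname{tr}\Gamma^2\le\gamma d$ for a fixed $\gamma$.

Every moment of $\|U_k\|^2/N_k$ and of $f(X)$ is bounded uniformly in the widths. Indeed, $\|X\|^2/d$ is a convex combination of squared standard normals. Given $U_{k-1}$, each preactivation is $\mathcal N(0,\|U_{k-1}\|^2/N_{k-1})$, so polynomial growth and Jensen's inequality carry the bound to the next layer.

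### 2.2 Data Generating Process

Fix an admissible link function $h$. In *regression*, $Y$ equals $h(f(X))$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. In *classification*, $|h|\le1$ and $Y\in\{-1,1\}$ has conditional mean $h(f(X))$.

The history $H_T$ consists of $T$ pairs $(X_t,Y_t)$. These and the test pair $(X,Y)$ are iid given $\mathcal E$. Constants may depend on $K$, the activations, $h$, $\sigma$, and $\gamma$. They never depend on the widths or on $T$.

### 2.3 Error

A *proxy* is a random variable $V$ that is independent of the test pair given $\mathcal E$. Let $\hat Y_V=\mathbb E[Y\mid V,X]$. For random variables, $\|\cdot\|_p$ denotes the $L^p$ norm. The error of $V$ is
$$\mathcal L(V)=\begin{cases}\|h(f(X))\|_2^2-\|\hat Y_V\|_2^2&\text{in regression,}\\[2pt] \tfrac12\big(1-\|\hat Y_V\|_1\big)&\text{in classification.}\end{cases}$$
These are the least excess mean-squared error and the least misclassification probability attainable from $V$. Additional information cannot increase either one. The *Bayes-optimal error* is $\mathcal L_T=\mathcal L(H_T)$.

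Our benchmark is an agent that knows a fraction $q$ of the variance of a standard normal output. For $q\in[0,1]$, let $h_q(x)=\mathbb E[h(\sqrt q\,x+\sqrt{1-q}\,Z)]$ and
$$\rho(q)=\begin{cases}\|h(Z)\|_2^2-\|h_q(Z)\|_2^2&\text{in regression,}\\[2pt] \tfrac12\big(1-\|h_q(Z)\|_1\big)&\text{in classification.}\end{cases}$$
The function $\rho$ is continuous by the Hermite expansion of $h$, and nonincreasing by Jensen's inequality. Regression with $h(x)=x$ gives $\rho(q)=1-q$. Classification with $h=\operatorname{sign}$ gives $\rho(q)=\frac1\pi\arccos\sqrt q$.

## 3 General Error Bounds

We write $\mathbb I$ for mutual information, measured in nats.

**Definition 1 (distortion-rate function).** For all $R\ge0$,
$$D(R)=\inf\{\mathcal L(V):\ V\text{ is a proxy and }\mathbb I(\mathcal E;V)\le R\}.$$

The following result adapts the rate-distortion bounds of Jeon et al. (2022) from KL-divergence to our two notions of error.

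**Theorem 2 (rate-distortion error bounds).** There is a constant $B_0$ such that, for all $T\ge1$ and $0\le R\le T$,
$$D(B_0T)\ \le\ \mathcal L_T\ \le\ D(R)+B_0(R/T)^{1/4}.$$

**Proof.** The pairs are iid given $\mathcal E$, so $\mathbb I(\mathcal E;H_T)\le T\,\mathbb I(\mathcal E;Y\mid X)$. The last factor is at most $\ln2$ in classification and at most $\frac12\ln(1+\|h(f(X))\|_2^2/\sigma^2)$ in regression. Since $H_T$ is a proxy, the lower bound follows.

For the upper bound, take a proxy $V$ with $\mathbb I(\mathcal E;V)\le R$, realized independently of all data given $\mathcal E$. Then
$$\sum_{t=0}^{T-1}\mathbb I(V;Y\mid H_t,X)\overset{(a)}{=}\mathbb I(V;H_T)\overset{(b)}{\le}R,$$
where $(a)$ is the chain rule, with the test pair standing in for pair $t+1$, and $(b)$ is the data processing inequality. Fix $t<T$ whose term is at most $R/T$.

Let $\Delta=\hat Y_{(V,H_t)}-\hat Y_{H_t}$, and let $P$ be the law of $(V,H_t,X,Y)$. Let $Q$ be the law obtained by redrawing $Y$ from its distribution given $(H_t,X)$. Then
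$$
\begin{aligned}
\mathbb E[\Delta^2]&=\mathbb E_P[\Delta Y]-\mathbb E_Q[\Delta Y]\\
&\overset{(a)}{\le}\big(2\mathbb E_P[\Delta^2Y^2]+2\mathbb E_Q[\Delta^2Y^2]\big)^{1/2}\Big(\int(\sqrt{dP}-\sqrt{dQ})^2\Big)^{1/2}\\
&\overset{(b)}{\le}4\|Y\|_4^2\sqrt{R/T},
\end{aligned}
$$
where $(a)$ is Cauchy–Schwarz. Step $(b)$ uses $\|\Delta\|_4\le2\|Y\|_4$ and bounds the Hellinger integral by $\mathbf d_{\rm KL}(P\|Q)=\mathbb I(V;Y\mid H_t,X)$.

The difference $\mathcal L(H_t)-\mathcal L(V,H_t)$ equals $\mathbb E[\Delta^2]$ in regression and is at most $\frac12\mathbb E|\Delta|$ in classification. The result follows because $\mathcal L_T\le\mathcal L(H_t)$ and $\mathcal L(V,H_t)\le\mathcal L(V)$. ∎

It therefore suffices to find $D$ up to a constant factor in its argument. We begin with simpler environments.

## 4 Bounds for Tree Environments

### 4.1 Trees and Cuts

A *shape* is a finite rooted tree, considered up to isomorphism, whose root has exactly one child and whose depth is at most $K+1$. The root is at level $K+1$, and the children of a vertex at level $k$ are at level $k-1$. Vertices at level $0$ are *inputs*. Leaves at higher levels are allowed. For a vertex $u$ at level $k$, write $N(u)=N_k$.

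**Definition 3 (cost of a shape).** For adjacent vertices $u,v$, let $r(u,v)=d$ if $u$ is an input, and otherwise let
$$r(u,v)=\min\Big\{N(u),\ \prod_{w\sim u,\ w\ne v}r(w,u)\Big\},$$
with empty products equal to $1$. The *size* of an edge $e=uv$ and the *cost* of the shape $\tau$ are
$$s(e)=r(u,v)\,r(v,u),\qquad C(\tau)=\max_e s(e).$$

The recursion computes a minimum cut. Delete the edge $uv$ and consider the vertex sets that meet every path from $u$ to an input. Then $r(u,v)$ is the least product of widths over such sets.

The *tree environment* of shape $\tau$ has an independent standard Gaussian matrix $G_e=G_{uv}=G_{vu}^\top\in\mathbb R^{N(u)\times N(v)}$ on each edge. It has an independent copy $X_v$ of $X$ at each input. Its output is
$$g=\sum_{(i_v)}\ \prod_vN(v)^{-1/2}\prod_{\text{edges }uv}G_{uv}(i_u,i_v)\prod_{\text{inputs }v}X_v(i_v),\tag{1}$$
where each index $i_v$ ranges over $\{1,\dots,N(v)\}$.

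In this section, $\theta$ is any finite family of independent standard Gaussian matrices that includes every $G_e$, and $\theta_{-e}$ omits $G_e$. Likewise, $\bar X$ is a finite family of independent copies of $X$ that includes every $X_v$ and is independent of $\theta$. The symbol $B_\tau$ denotes a constant that may also depend on $\tau$.

### 4.2 Isolating One Edge

When all other matrices are revealed, learning $G_e$ is a linear regression problem. The next result shows that its effective dimension is $s(e)$. We identify matrices with vectors when taking inner products.

**Lemma 4 (effective dimension of an edge).** For all edges $e$, we can write $g=\langle G_e,\xi_e\rangle$, where $\xi_e$ is a function of $(\theta_{-e},\bar X)$. The matrix $Q_e=\mathbb E[\xi_e\xi_e^\top\mid\theta_{-e}]$ satisfies
$$\operatorname{rank}Q_e\le s(e),\qquad\mathbb E\operatorname{tr}Q_e=1,\qquad\mathbb E\operatorname{tr}Q_e^2\le B_\tau/s(e).$$

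**Proof.** For adjacent $u,v$, define $\psi_{uv}\in\mathbb R^{N(u)}$ by $\psi_{uv}=X_u/\sqrt d$ if $u$ is an input, and otherwise by
$$\psi_{uv}=N(u)^{-1/2}\bigodot_{w\sim u,\ w\ne v}G_{uw}\psi_{wu}.$$
Here $\odot$ is the entrywise product, and an empty product has all entries equal to $1$. Summing (1) over the two sides of $e=uv$ gives $g=\psi_{uv}^\top G_{uv}\psi_{vu}$.

Let $\Sigma_{uv}=\mathbb E[\psi_{uv}\psi_{uv}^\top\mid\theta]$. The two sides of $e$ share no matrices and no inputs. Hence $\xi_e=\psi_{uv}\otimes\psi_{vu}$ has $Q_e=\Sigma_{uv}\otimes\Sigma_{vu}$, and the two factors are independent. It suffices to show that
$$\operatorname{rank}\Sigma_{uv}\le r(u,v),\quad\mathbb E\operatorname{tr}\Sigma_{uv}=1,\quad\mathbb E(\operatorname{tr}\Sigma_{uv})^2\le B_\tau,\quad\mathbb E\operatorname{tr}\Sigma_{uv}^2\le\frac{B_\tau}{r(u,v)}.$$

We use induction on the number of vertices on the side of $u$. For an input, $\Sigma_{uv}=\Gamma/d$ and all four claims hold. Otherwise,
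$$\Sigma_{uv}=\frac1{N(u)}\bigodot_wP_w,\qquad P_w=G_{uw}\Sigma_{wu}G_{uw}^\top,$$
and the matrices $P_w$ are independent. The rank of an entrywise product is at most the product of the ranks, and here it is also at most $N(u)$. This gives the first claim.

The rows of $G_{uw}$ are independent standard Gaussian vectors, independent of $\Sigma_{wu}$. So, for $i\ne j$,
$$\mathbb E P_w(i,i)=1,\qquad\mathbb E P_w(i,i)^2\le3\,\mathbb E(\operatorname{tr}\Sigma_{wu})^2,\qquad\mathbb E P_w(i,j)^2=\mathbb E\operatorname{tr}\Sigma_{wu}^2.$$
The first two relations give the second and third claims. Separating diagonal from off-diagonal entries gives
$$\mathbb E\operatorname{tr}\Sigma_{uv}^2\le\frac1{N(u)}\prod_w3\,\mathbb E(\operatorname{tr}\Sigma_{wu})^2+\prod_w\mathbb E\operatorname{tr}\Sigma_{wu}^2\le B_\tau\Big(\frac1{N(u)}+\frac1{\prod_wr(w,u)}\Big).$$
The last expression is at most $2B_\tau/r(u,v)$. ∎

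### 4.3 Matching Rate-Distortion Bounds

The upper bound rests on the principle behind the "true input" lemma of Jeon et al. (2022). An observation says at least as much about one independent component when the others are known.

We also use the I-MMSE identity (Guo et al., 2005). Let $F$ be a square-integrable random vector, and let $V_x$ be $\sqrt x\,F$ plus independent standard Gaussian noise. Then $\frac{d}{dx}\mathbb I(F;V_x)=\frac12\mathbb E\|F-\mathbb E[F\mid V_x]\|^2$, and this quantity is nonincreasing in $x$.

**Lemma 5 (tree rate-distortion upper bound).** For all shapes $\tau$ with $\ell$ edges and all $\lambda>0$, there is a function $V$ of $\theta$ and independent noise such that
$$\mathbb I(\theta;V)\le\frac{\ell\,C(\tau)}2\ln(1+\lambda),\qquad\big\|g-\mathbb E[g\mid V,\bar X]\big\|_2^2\le\frac{\ell\ln(1+\lambda)}\lambda.$$

**Proof.** Write $C=C(\tau)$. As a function of $\bar X$, $g$ lies in a fixed finite-dimensional space of polynomials. Let $F$ be its coefficient vector in an $L^2$-orthonormal basis. Let $V$ be $\sqrt{\lambda C}\,F$ plus standard Gaussian noise. Given $\theta_{-e}$, the vector $F$ is the image of $G_e$ under a linear map with Gram matrix $Q_e$. Order the edges arbitrarily. Then
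$$
\begin{aligned}
\mathbb I(\theta;V)&=\sum_e\mathbb I\big(G_e;V\mid(G_{e'})_{e'<e}\big)\\
&\overset{(a)}{\le}\sum_e\mathbb I(G_e;V\mid\theta_{-e})\\
&\overset{(b)}{=}\sum_e\tfrac12\,\mathbb E\ln\det(I+\lambda CQ_e)\\
&\overset{(c)}{\le}\sum_e\tfrac C2\,\mathbb E\ln(1+\lambda\operatorname{tr}Q_e)\\
&\overset{(d)}{\le}\tfrac{\ell C}2\ln(1+\lambda),
\end{aligned}
$$
where $(a)$ holds because $G_e$ is independent of $\theta_{-e}$, $(b)$ is the Gaussian channel formula, $(c)$ follows from $\operatorname{rank}Q_e\le C$ and concavity, and $(d)$ follows from Jensen's inequality.

The I-MMSE identity gives $\mathbb E\|F-\mathbb E[F\mid V]\|^2\le2\,\mathbb I(\theta;V)/(\lambda C)$. This is the second claim. ∎

**Lemma 6 (tree rate-distortion lower bound).** For all edges $e$ and all $V$ such that $(\theta,V)$ is independent of $\bar X$,
$$\big\|\mathbb E[g\mid V,\theta_{-e},\bar X]\big\|_2^2\le B_\tau\sqrt{\mathbb I(\theta;V)/s(e)}.$$

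**Proof.** Let $\mu=\mathbb E[G_e\mid V,\theta_{-e}]$ and $\Lambda=\mathbb E[\mu\mu^\top\mid\theta_{-e}]$. Jensen's inequality gives $0\preceq\Lambda\preceq I$. A law with mean $\mu$ has KL-divergence at least $\|\mu\|^2/2$ from the standard Gaussian. Therefore
$$\mathbb E\operatorname{tr}\Lambda^2\le\mathbb E\operatorname{tr}\Lambda=\mathbb E\|\mu\|^2\le2\,\mathbb I(G_e;V\mid\theta_{-e})\le2\,\mathbb I(\theta;V).$$
The conditional expectation in the statement is $\langle\mu,\xi_e\rangle$. Its second moment is
$$\mathbb E\operatorname{tr}(Q_e\Lambda)\le\big(\mathbb E\operatorname{tr}Q_e^2\big)^{1/2}\big(\mathbb E\operatorname{tr}\Lambda^2\big)^{1/2}.$$
The result follows from Lemma 4. ∎

A tree environment can thus be described almost perfectly with a large multiple of $C(\tau)$ nats. With a small multiple, almost none of it can be predicted.

## 5 Deep Neural Network Environments

### 5.1 The Random Tree

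Let $\mathrm{He}_j$ be the monic Hermite polynomials. Set $\phi_{K+1}=h$ and
$$a_{k,j}=\mathbb E[\phi_k(Z)\,\mathrm{He}_j(Z)]/\sqrt{j!}.$$
For $k\le K$, our normalization gives $\sum_ja_{k,j}^2=1$.

**Definition 7 (random tree and learnable fraction).** Generate a random shape $\tau$ as follows. The root has one child. Independently, each vertex at level $k\in\{1,\dots,K\}$ has $j$ children with probability $a_{k,j}^2$. For all $R>0$, let
$$q(R)=\mathbb P\big(C(\tau)\le R\big).$$

The law of $\tau$ depends only on the activations. The widths enter only through the cost.

### 5.2 Decomposing a Network into Trees

A tree environment has a fresh matrix on every edge, whereas a network reuses one matrix throughout a layer. To bridge this gap, fix an integer $M$ and realize
$$W_k=\frac1{\sqrt M}\sum_{m=1}^MG_k^{(m)},\qquad X=\frac1{\sqrt M}\sum_{m=1}^MX^{(m)},$$
where the summands are independent copies of $W_k$ and $X$. Let $\theta=(G_k^{(m)})$ and $\bar X=(X^{(m)})$. We call the index $m$ a *color*.

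We recursively define *bundles* and *branches*. Each carries a set of colors, a random vector, and a coefficient.

- A bundle $A$ at level $0$ is a single color $m$. It has $\Phi_A=X^{(m)}$ and $c_A=M^{-1/2}$.
- A branch at level $k\ge1$ is a pair $\beta=(m,A)$, where $A$ is a bundle at level $k-1$ and $m$ is not a color of $A$. Its colors are $m$ and those of $A$, and
$$z_\beta=G_k^{(m)}\Phi_A/\sqrt{N_{k-1}},\qquad c_\beta=c_A/\sqrt M.$$
- A bundle $A$ at level $k\ge1$ is a possibly empty set of branches at level $k$ with pairwise disjoint color sets. Its colors are those of its branches, and
$$\Phi_A=\bigodot_{\beta\in A}z_\beta,\qquad c_A=\sqrt{|A|!}\ a_{k,|A|}\prod_{\beta\in A}c_\beta.$$

Colors cannot repeat, so there are finitely many bundles and branches. Let $\mathcal B$ and $\mathcal A$ be the sets of branches and bundles at level $K+1$.

An element $\beta\in\mathcal B$ is a shape $\tau_\beta$ whose edges and inputs carry distinct colors. Unrolling the recursion shows that the scalar $z_\beta$ is exactly the output (1) of a tree environment of shape $\tau_\beta$.

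**Lemma 8 (squared coefficients are probabilities).** For all sets $\mathcal T$ of shapes, as $M\to\infty$,
$$\sum_{\beta\in\mathcal B:\ \tau_\beta\in\mathcal T}c_\beta^2\to\mathbb P(\tau\in\mathcal T),\qquad\eta_M:=\|h(Z)\|_2^2-\sum_{A\in\mathcal A}c_A^2\to0.$$

**Proof.** Color the edges and inputs of the random tree independently and uniformly. By induction on the level, $c_\beta^2$ is the probability that the colored tree equals $\beta$. The factor $|A|!$ counts the orders in which the distinct branches of a bundle can appear. So the first sum is the probability that $\tau\in\mathcal T$ and no color repeats. Since $\tau$ is finite almost surely, the first limit follows.

Similarly, the bundles of size $j$ in $\mathcal A$ contribute $a_{K+1,j}^2$ times the probability that no color repeats among $j$ independent colored trees. The second limit follows from dominated convergence and Parseval's identity. ∎

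**Lemma 9 (tree expansion).** For all fixed $M$, as the smallest width tends to infinity, $(f(X),(z_\beta)_{\beta\in\mathcal B})$ has bounded moments of every order. It converges in law to a centered Gaussian vector $(Z,(\zeta_\beta)_{\beta\in\mathcal B})$ with
$$\mathbb E Z^2=1,\qquad\mathbb E[Z\zeta_\beta]=c_\beta,\qquad\mathbb E[\zeta_\beta\zeta_{\beta'}]=\mathbf 1\{\beta=\beta'\}.\tag{2}$$
Moreover, with $\zeta_A=\prod_{\beta\in A}\zeta_\beta$,
$$\Big\|h(f(X))-\sum_{A\in\mathcal A}c_A\Phi_A\Big\|_2^2\ \longrightarrow\ \Big\|h(Z)-\sum_{A\in\mathcal A}c_A\zeta_A\Big\|_2^2=\eta_M.$$

**Proof.** First consider any centered Gaussian vector satisfying (2), indexed by the branches at level $k$. The variables $\zeta_A$ are orthonormal. Tilting the law by $e^{xZ-x^2/2}$ shifts each $\zeta_\beta$ by $xc_\beta$, so
$$\mathbb E\big[e^{xZ-x^2/2}\zeta_A\big]=x^{|A|}\prod_{\beta\in A}c_\beta.$$
Comparing powers of $x$ gives $\mathbb E[\mathrm{He}_j(Z)\zeta_A]=\mathbf 1\{j=|A|\}\,j!\prod_{\beta\in A}c_\beta$. Hence
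$$\mathbb E[\phi_k(Z)\zeta_A]=c_A.\tag{3}$$

We next show by induction that, for bundles $A,A'$ at level $k\le K$,
$$\frac{\|U_k\|^2}{N_k}\to1,\qquad\frac{\langle U_k,\Phi_A\rangle}{N_k}\to c_A,\qquad\frac{\langle\Phi_A,\Phi_{A'}\rangle}{N_k}\to\mathbf 1\{A=A'\}\tag{4}$$
in probability, with all moments bounded. At level $0$, these quantities have the stated means, variances $O(\gamma/d)$, and bounded moments.

Suppose (4) holds at level $k-1$, and condition on $\bar X$ and the matrices below level $k$. Arrange $W_kU_{k-1}/\sqrt{N_{k-1}}$ and the level-$k$ vectors $z_\beta$ as columns of a matrix. Its rows are iid centered Gaussian vectors, with the following covariance:

- The first entry has variance $\|U_{k-1}\|^2/N_{k-1}$.
- Its covariance with entry $(m,A)$ is $\langle U_{k-1},\Phi_A\rangle/(N_{k-1}\sqrt M)$.
- Entries $(m,A)$ and $(m',A')$ have covariance $\mathbf 1\{m=m'\}\langle\Phi_A,\Phi_{A'}\rangle/N_{k-1}$.

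This covariance converges in probability to (2), and all unconditional moments of a row are bounded.

For $k\le K$, each quantity in (4) is an average over rows of a function of polynomial growth. It has bounded moments and differs from its conditional mean by $O(N_k^{-1/2})$ in $L^2$. The conditional mean is a function of the covariance. That function is continuous at (2), because $\phi_k$ is continuous almost everywhere and $Z$ is nondegenerate. By (3) and orthonormality, its value there is the limit stated in (4). This completes the induction.

At level $K+1$ there is a single row, which gives the claimed convergence in law. The moment bounds and the admissibility of $h$ give convergence of the squared norm. The limit equals $\eta_M$ by (3). ∎

### 5.3 The Distortion-Rate Function

Consider a sequence of networks whose smallest width tends to infinity. A sequence of rates $R>0$ is *separating* if, for every shape $\tau$, the ratio $C(\tau)/R$ tends either to $0$ or to $\infty$.

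**Lemma 10 (distortion at a separating rate).** For all separating sequences, $D(R)-\rho(q(R))\to0$.

**Proof.** Let $\mathcal T$ be the set of shapes with $C(\tau)/R\to0$. By dominated convergence, $q(R)\to q_*:=\mathbb P(\tau\in\mathcal T)$. Fix $M$, and let
$$S=\{\beta\in\mathcal B:\tau_\beta\in\mathcal T\},\qquad q_M=\sum_{\beta\in S}c_\beta^2.$$

For each $\beta\in S$, let $V_\beta$ be given by Lemma 5 for $z_\beta$, with $\lambda=R/C(\tau_\beta)\to\infty$. Use independent noises, and let $V=(V_\beta)_{\beta\in S}$. Mutual information is subadditive over conditionally independent observations, so $\mathbb I(\theta;V)=o(R)$.

Let $V'$ be any proxy with $\mathbb I(\mathcal E;V')\le R$, realized independently of everything else given $\mathcal E$. Then $\mathbb I(\theta;V,V')\le2R$ eventually. Let $\mathcal G=\sigma(V,V',\bar X)$. The output depends on $\bar X$ only through $X$, and $\bar X$ is independent of $(\theta,V,V')$. Thus
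$$\hat Y_{(V,V')}=\mathbb E[h(f(X))\mid\mathcal G].$$

We now compute $\mathbb E[\Phi_A\mid\mathcal G]$ for each $A\in\mathcal A$. All variables involved have bounded moments of every order. Convergence to zero in $L^2$ therefore implies convergence in every $L^p$ with $p<\infty$.

Suppose first that $A\subseteq S$. By Lemma 5, $z_\beta-\mathbb E[z_\beta\mid\mathcal G]\to0$ for each $\beta\in A$. By Hölder's inequality, $\Phi_A$ is within $o(1)$ of a $\mathcal G$-measurable variable in $L^2$. Hence $\mathbb E[\Phi_A\mid\mathcal G]-\Phi_A\to0$ in $L^2$.

Suppose instead that $A$ contains some $\beta\notin S$. Let $e$ be an edge of $\tau_\beta$ of maximal size, so that $s(e)/R\to\infty$. The other branches of $A$ have different colors and do not involve $G_e$. Therefore
$$\mathbb E[\Phi_A\mid\mathcal G,\theta_{-e}]=\Phi_{A\setminus\{\beta\}}\ \mathbb E[z_\beta\mid\mathcal G,\theta_{-e}].$$
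This tends to zero in $L^2$ by Lemma 6 and Hölder's inequality. So does $\mathbb E[\Phi_A\mid\mathcal G]$.

Combining the two cases with Lemma 9 gives
$$\Big\|\hat Y_{(V,V')}-\sum_{A\in\mathcal A,\ A\subseteq S}c_A\Phi_A\Big\|_2\le\sqrt{\eta_M}+o(1).$$
The sum converges in law, and in moments, to
$$\sum_{A\in\mathcal A,\ A\subseteq S}c_A\zeta_A=\mathbb E\Big[\sum_{A\in\mathcal A}c_A\zeta_A\ \Big|\ (\zeta_\beta)_{\beta\in S}\Big].$$
This limit is within $\sqrt{\eta_M}$ of $\mathbb E[h(Z)\mid(\zeta_\beta)_{\beta\in S}]$ in $L^2$. By (2), the latter variable has the law of $h_{q_M}(Z)$. So, for $p\in\{1,2\}$,
$$\Big|\,\|\hat Y_{(V,V')}\|_p-\|h_{q_M}(Z)\|_p\Big|\le2\sqrt{\eta_M}+o(1).$$
Since also $\|h(f(X))\|_2\to\|h(Z)\|_2$, there is a constant $B_1$, independent of $M$, such that
$$\limsup\big|\mathcal L(V,V')-\rho(q_M)\big|\le B_1\sqrt{\eta_M}.\tag{5}$$

We apply (5) twice. If $V'$ is constant, then $D(R)\le\mathcal L(V,V')$ eventually, because $\mathbb I(\mathcal E;V)\le\mathbb I(\theta;V)=o(R)$. If $V'$ attains $D(R)$ up to $o(1)$, then $D(R)\ge\mathcal L(V,V')-o(1)$. Hence $\limsup|D(R)-\rho(q_M)|\le B_1\sqrt{\eta_M}$. By Lemma 8, $q_M\to q_*$ and $\eta_M\to0$ as $M\to\infty$, and the result follows. ∎

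The trees share their weights, so one might expect knowledge of the cheap trees to help with the costly ones. Lemma 6 rules this out, since it applies to any information of small enough rate, whatever its origin.

**Theorem 11 (deep network distortion-rate function).** For all $\delta>0$, there is a constant $B$ such that, if all widths are at least $B$, then for all $R>0$,
$$\rho(q(BR))-\delta\ \le\ D(R)\ \le\ \rho(q(R/B))+\delta.$$

**Proof.** Suppose the claim fails for some $\delta$. Then there is a counterexample for each $B=1,2,\dots$. There are countably many shapes, so we may pass to a subsequence along which $C(\tau)/R$ converges in $[0,\infty]$ for every $\tau$.

By a diagonal argument, choose $\omega\to\infty$, with $1\le\omega\le B$, so slowly that the following hold for every $\tau$:

- If $C(\tau)/R\to\infty$, then $C(\tau)/(\omega R)\to\infty$.
- If $C(\tau)/R\to0$, then $\omega C(\tau)/R\to0$.

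Both $\omega R$ and $R/\omega$ are then separating. Lemma 10 and monotonicity give
$$D(R)\ge D(\omega R)\ge\rho(q(BR))-o(1),\qquad D(R)\le D(R/\omega)\le\rho(q(R/B))+o(1).$$
This is a contradiction. ∎

### 5.4 Error Bounds for Multilayer Environments

We can now state the main result.

**Theorem 12 (min-cut law).** For all $\delta>0$, there is a constant $B$ such that, if all widths are at least $B$, then for all $T\ge1$,
$$\rho\big(\mathbb P(C(\tau)\le BT)\big)-\delta\ \le\ \mathcal L_T\ \le\ \rho\big(\mathbb P(C(\tau)\le T/B)\big)+\delta.$$
In particular, for regression with $h(x)=x$,
$$\mathbb P(C(\tau)>BT)-\delta\ \le\ \mathcal L_T\ \le\ \mathbb P(C(\tau)>T/B)+\delta.$$

**Proof.** Apply Theorem 2 with $R=T\min\{1,(\delta/(2B_0))^4\}$. Bound $D(B_0T)$ from below and $D(R)$ from above by Theorem 11 with tolerance $\delta/2$. Enlarging $B$ absorbs the constant factors. ∎

No logarithmic factors are lost, and one constant $B$ serves all widths and sample sizes. Up to this constant and the tolerance $\delta$, the sample complexities are the quantiles of $C(\tau)$.

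## 6 Learning Curves for Particular Architectures

### 6.1 Polynomial Widths

Suppose $N_k=d^{\kappa_k+o(1)}$ with $\kappa_0=1$ and $\kappa_1,\dots,\kappa_K>0$, and set $\kappa_{K+1}=0$. Then $C(\tau)=d^{\chi(\tau)+o(1)}$. The exponent $\chi(\tau)$ is computed as in Definition 3, with each width replaced by its exponent and each product replaced by a sum.

**Corollary 13 (exact limiting error).** The exponent $\chi(\tau)$ takes finitely many values. For all other $\alpha>0$, if $T=d^{\alpha+o(1)}$, then
$$\lim_{d\to\infty}\mathcal L_T=\rho\big(\mathbb P(\chi(\tau)<\alpha)\big).$$

**Proof.** Each $\chi(\tau)$ is a nonnegative integer combination of $\kappa_0,\dots,\kappa_K$ and is at most $2\max_k\kappa_k$. There are finitely many such numbers. For any other $\alpha$ and any fixed $B$, both probabilities in Theorem 12 converge to $\mathbb P(\chi(\tau)<\alpha)$. Now let $\delta\to0$. ∎

Recall that $n(\tau)$ counts the inputs of $\tau$, and that $b(\tau)$ is the largest number such that some edge has at least that many inputs on each side.

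**Corollary 14 (equal hidden widths).** For all $N\ge d$, if $N_1=\dots=N_K=N$, then
$$C(\tau)=\min\{d^{n(\tau)},\ Nd^{b(\tau)},\ N^2\}.$$

**Proof.** By induction, $r(u,v)=\min\{N,d^i\}$, where $i$ counts the inputs on the side of $u$. An edge whose smaller side has $i$ inputs therefore has size $\min\{d^{n(\tau)},Nd^i,N^2\}$. Maximize over edges. ∎

Together, these corollaries prove the formula in the introduction.

### 6.2 Two Hidden Layers

In the following examples, $K=2$ and the task is regression with $h(x)=x$. Write $p_j=a_{1,j}^2$ and $p'_j=a_{2,j}^2$.

**Example 1 (a threshold missed by both rules of thumb).** Let $\phi_1=\mathrm{He}_2/\sqrt2$, $\phi_2=\mathrm{He}_3/\sqrt6$, and $N_1=N_2=d^3$. The network has about $d^6$ parameters and computes a polynomial of degree $6$, so both rules predict $d^6$ samples. The tree is deterministic, with $n=6$ and $b=2$, so $C=d^5$. The error tends to $1$ if $T\ll d^5$ and to $0$ if $T\gg d^5$.

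**Example 2 (an intermediate plateau).** Let both activations be odd, as for normalized tanh, and let $N_1=N_2=N$ with $d\ll N\ll d^2$. Every hidden vertex has an odd number of children. The path has cost $d$. Any other tree has cost $dN$ if its level-2 vertex has one child or if all its level-1 vertices do. The remaining trees have $b\ge2$ and cost $N^2$. Hence
$$\mathcal L_T\to\begin{cases}1&T\ll d,\\ 1-p_1p_1'&d\ll T\ll dN,\\ 1-p_1'-\sum_{j\ge3}p'_jp_1^{\,j}&dN\ll T\ll N^2,\\ 0&T\gg N^2.\end{cases}$$
On the third plateau, the agent has learned the effect of each nonlinearity acting alone, but not their interaction.

**Example 3 (the second layer can be learned first).** Keep odd activations, and let $N_1=d$ and $1\ll N_2\ll d$. A tree that branches at level $1$ has cost $d^2$. A tree that branches only at level $2$ has cost $dN_2$. For $dN_2\ll T\ll d^2$, the error therefore tends to $1-\sum_jp'_jp_1^{\,j}$.

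### 6.3 When Parameter Counting Is Tight

**Corollary 15 (sample complexity at small error).** Consider regression with $h(x)=x$, and suppose no activation agrees almost everywhere with a polynomial. Suppose the widths diverge, with the largest at most the $\nu$th power of the smallest for a fixed $\nu$. Then there is $\epsilon_0>0$ such that, for all fixed $\epsilon\in(0,\epsilon_0)$,
$$\min\{T:\mathcal L_T\le\epsilon\}=\Theta\Big(\sum_{k=1}^{K+1}N_{k-1}N_k\Big).$$

**Proof.** Every shape has cost at most $\max_kN_{k-1}N_k$. For each $k\le K$, choose $j_k\ge\nu+1$ with $a_{k,j_k}\ne0$. Consider the shape in which every level-$k$ vertex has $j_k$ children, and let $\epsilon_0>0$ be its probability.

In this shape, every hidden vertex retains at least $\nu$ children after any one neighbor is removed. Induction from the inputs then gives $r(u,v)=N(u)$ for all adjacent $u,v$. The cost of this shape is therefore $\max_kN_{k-1}N_k$. Apply Theorem 12 with $\delta<\min\{\epsilon,\epsilon_0-\epsilon\}$. ∎

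The parameter count thus locates the last step of the learning curve. The earlier steps are located by smaller cuts.

## 7 Closing Remarks

We have determined the Bayes-optimal error of deep Gaussian networks of fixed depth and arbitrary large widths, up to a constant factor in the sample size. Away from the transitions, this gives the exact limit. The activations determine the height of each step of the learning curve, and minimum cuts determine its location.

Three questions are left open. Theorem 12 does not give the shape of the curve within a transition, such as $T$ proportional to $d^2$ for proportional widths. Our argument gives no explicit dependence of $B$ on depth, so it does not cover depths that grow with the widths. Finally, the results concern an optimal agent, and we do not know which plateaus can be reached in polynomial time.
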